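# The Sharp Minimax Risk of Recovering Expected Shortfall Factors in Conditionally Independent Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected shortfall (ES) factor models are fitted by unit-wise quantile regression followed by principal components. This paper determines how much any other method can gain in recovering the factor space. We consider $N$ units and $T$ periods, with $T$ at least of order $N$ and at most polynomial in $N$. Observations are independent given the factors, the tail level is fixed, the factors are strong and their number is known, and each covariate is either common to all units or free of factor structure. Exceedance probabilities may deviate from the nominal level by $\delta$ in root mean square and by at most $\eta$ in any cell, where $N^{-1/2}\ll\eta\ll1$. Under density and moment conditions we obtain upper and lower bounds on the minimax risk. Their leading constants agree in the limit of a small required factor strength. The two-stage estimator attains this constant when $N\delta^2\to\infty$. When the quantile is factor-free, it loses a factor of at least $2-\tau$ for log-concave tails at level $\tau$. A tuning-free Stein correction attains the constant whenever $N\delta^2\eta^2$ tends to zero or infinity, and no estimator attains it in all regimes at once.

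**Keywords:** Expected shortfall; Factor models; Minimax lower bound; Stein estimation.

## 1 Introduction

Expected shortfall (ES) is the mean of a return below its $\tau$-quantile and a standard measure of downside risk. It minimizes no expected loss by itself (Gneiting, 2011), although it does so jointly with the quantile (Fissler and Ziegel, 2016). ES regressions are therefore usually fitted in two stages. A quantile regression supplies a threshold, and least squares is applied to a Neyman-orthogonal pseudo-response built from it (Barendse, 2020; He et al., 2023).

Hou et al. (2026a) bring this method to panels by adding the interactive effects of Bai (2009) to the ES equation. They give consistency results for the factor space and limit theory for the slopes. Hou et al. (2026b) develop the non-asymptotic theory further, with factor estimation contributing an error of order $N^{-1/2}+T^{-1/2}$. Both empirical studies rest on the estimated factors. To our knowledge, no lower bound or efficiency theory is available for them.

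The question has a feature particular to this model: the ES equation contains factors and the quantile equation does not. The pseudo-response is noisy both because the size of an exceedance is random and because its occurrence is random. If the factors leave the quantile unchanged, the second kind of noise can be observed and removed. If they move the quantile, removing it creates a first-order bias, and the pseudo-response itself acquires a second-order bias.

In this paper we resolve this trade-off. Let $\delta$ and $\eta$ bound the root mean square and the maximum deviation of the exceedance probabilities from $\tau$, with $N^{-1/2}\ll\eta\ll1$. All results use Assumptions 3.1–3.4. These require conditionally independent observations, a known number $r$ of strong factors, fixed $\tau$, $N\lesssim T\le N^{O(1)}$, density and moment bounds, and no factor structure in the unit-specific covariates. The contributions are as follows.

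- We show that the minimax loss for the factor space is
$$
\frac{r\bar v}{\tau N}+\frac{r(1-\tau)\bar m^2}{\tau N}\cdot\frac{N\delta^2}{N\delta^2+r\tau(1-\tau)}+\frac{\pi(1-\pi)\eta^4}{4\tau^2\underline f^2},\qquad \pi=\min\Big\{\frac{\delta^2}{\eta^2},\frac12\Big\}.
$$
Here $\bar m$ and $\bar v$ bound the mean and variance of an exceedance, and $\underline f$ is a lower bound for the density at the quantile. The upper bound holds for every fixed factor strength. The lower bound comes within any factor $1-\epsilon$ of it once the required strength is a small enough constant and the regularity bound is large enough.

- We locate the two-stage estimator relative to this bound. If $N\delta^2\to\infty$ it attains the bound, so no bias correction can lower even its worst-case constant. If $\delta=0$, its squared projection error is asymptotically at least $2(1-\tau)r^2/(\tau N)$, however strong the factors are. A Stein correction then reduces its loss by a constant factor on every panel in the class.

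- The correction uses none of $\delta,\eta,\bar m,\bar v,\underline f$, and it attains the bound whenever $N\delta^2\eta^2\to0$ or $N\delta^2\eta^2\to\infty$. Some exception is unavoidable. We exhibit two nested classes, with $\delta\asymp N^{-1/2}$ and $\delta\asymp N^{-1/4}$, on which no single estimator attains both constants.

Several ingredients have precedents. When $\delta=0$ and the thresholds are known, the exceedances form a panel with entries missing at random. There it is known that iteration improves on zero-filled principal components (Jin et al., 2021), and efficiency bounds exist under Gaussian noise (Chernozhukov et al., 2023). For observed regressors, Dimitriadis et al. (2022) study the efficient joint use of quantile and ES moments. Our second term is a bound of the type of Pinsker (1980), and our weight is that of James and Stein (1961). Hansen (2016), Cheng et al. (2019) and Armstrong and Kolesár (2021) study estimation under restrictions that hold approximately. Hiding a quadratic term behind random signs is a standard device for rate lower bounds (Robins et al., 2009; Balakrishnan et al., 2023). Liu et al. (2026) study the inadmissibility of orthogonal estimators through second-order corrections. The new results here are the three-term constant for latent ES factors, its attainment with estimated thresholds and loadings, and the obstruction to adaptation.

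Section 2 presents the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary materials.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\sigma_r$ for the $r$-th singular value, and $\circ$ for the entrywise product. $P_A$ is the projection on the column space of $A$, and $M_A=I-P_A$. For a matrix $A$ with $N$ rows, $A_i$ is its $i$-th row written as a column. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Model Setup and Methodologies

We observe $Y_{it}$ and $X_{it}\in\mathbb R^{p+1}$ for $i\le N$ and $t\le T$. We condition on the covariates and on all latent variables. Let $q_{it}$ be the $\tau$-quantile of $Y_{it}$, and put
$$
\theta_{it}=\mathbb E(Y_{it}\mid Y_{it}\le q_{it}),\qquad m_{it}=q_{it}-\theta_{it},\qquad v_{it}=\operatorname{Var}(Y_{it}\mid Y_{it}\le q_{it}).
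$$
The ES factor model is
$$
\theta_{it}=X_{it}^\top\beta_i+\Gamma_{it},\qquad \Gamma=\Lambda F^\top,\qquad F^\top F/T=I_r. \tag{2.1}
$$
Let $X_i$ be the $T\times(p+1)$ design of unit $i$. Let $X^c$ collect its columns that are common to all units, including the intercept. A component of $F$ in the span of $X^c$ can be absorbed into the $\beta_i$, so we normalize $F^\top X^c=0$.

The loss of a $T\times r$ estimator $\widehat F$ is the part of the common component that it misses:
$$
L(\widehat F)=\|\Gamma M_{\widehat F}\|^2/(NT).
$$
If $\Lambda^\top\Lambda/N=I_r$ and $\widehat F$ has full rank, this equals $\frac12\|P_{\widehat F}-P_F\|^2$.

### 2.1 Two-Stage Estimation

The pseudo-response at threshold $u$ is $Z_{it}(u)=u+\tau^{-1}\min(Y_{it}-u,0)$. Differentiating its mean in $u$ gives
$$
\mathbb EZ_{it}(u)=\theta_{it}-\frac1\tau\int_{q_{it}}^u\{P(Y_{it}\le w)-\tau\}\,dw. \tag{2.2}
$$
The procedure of Hou et al. (2026a) has two stages.

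- **Stage 1.** For each unit, compute the $\tau$-quantile regression estimator $\widehat\alpha_i$. Put $\widehat u_{it}=X_{it}^\top\widehat\alpha_i$ and $\widehat Z_{it}=Z_{it}(\widehat u_{it})$.

- **Stage 2.** Obtain $\widehat\beta_i$ by regressing $\widehat Z_i$ on $X_i$. Put $W_{it}=\widehat Z_{it}-X_{it}^\top\widehat\beta_i$, and let $\widehat U$ and $\widehat V$ hold the leading $r$ left and right singular vectors of $W$. Update $\widehat\beta_i$ by regressing $\widehat Z_i$ on $(X_i,\widehat V)$, recompute $(W,\widehat U,\widehat V)$, and repeat.

Our results hold for any number of updates.

### 2.2 Correction by Exceedance Indicators

Define the fitted mean exceedances and the centered indicators
$$
\widehat m_{it}=\widehat u_{it}-X_{it}^\top\widehat\beta_i-(WP_{\widehat V})_{it},\qquad \widehat H_{it}=\mathbf 1(Y_{it}\le\widehat u_{it})-\tau .
$$
For $\gamma\in[0,1]$ let
$$
\widehat G=\tau^{-1}\widehat U^\top(\widehat m\circ\widehat H)M_{(X^c,\widehat V)},\qquad \widehat F_\gamma=W^\top\widehat U+\gamma\widehat G^\top .
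$$
The columns of $\widehat F_0$ span the two-stage factor space. The Stein weight is
$$
\widehat\gamma=\min\Big\{1,\frac{\widehat S_2}{\|\widehat G\|^2}\Big\},\qquad \widehat S_2=\frac{1-\tau}{\tau}\sum_{i,t}\|\widehat U_i\|^2\widehat m_{it}^2 .
$$
It compares the variation of the indicators expected under a factor-free quantile with the variation observed.

## 3 Theoretical Results

### 3.1 The Minimax Risk

The quantities $\tau\in(0,1)$, $r\ge1$ and $p$ are fixed, as are the positive constants $K,M,a,\bar m,\bar v,\underline f$. Limits are taken as $N\to\infty$.

**Assumption 3.1 (Design).**

(i) $N/K\le T\le N^K$.

(ii) $\|X_{it}\|\le K$ and $\lambda_{\min}(X_i^\top X_i/T)\ge1/K$ for all $i,t$.

(iii) For each covariate $j$ outside $X^c$, the $N\times T$ matrix $X^{(j)}=(X_{it,j})$ satisfies $\|X^{(j)}\|_{\rm op}\le K\sqrt T$.

Part (iii) is vacuous when all covariates are common, as in the application of Hou et al. (2026a). It allows bounded, centered, independent unit-specific covariates, and it excludes covariates that load on strong latent factors. The lower bounds do not use it.

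**Assumption 3.2 (Strong Factors).** Model (2.1) holds with $F^\top X^c=0$, $\max_{i,t}|\Gamma_{it}|\le M$ and $\sigma_r(\Gamma)\ge a\sqrt{NT}$. For every $i$, $\lambda_{\min}\{(X_i,F)^\top(X_i,F)/T\}\ge1/M$.

**Assumption 3.3 (Cell Distributions).** The $Y_{it}$ are independent. Each has a density $g_{it}$ that is bounded by $M$ and $M$-Lipschitz, and
$$
g_{it}(q_{it})\ge\underline f,\qquad m_{it}\le\bar m,\qquad v_{it}\le\bar v,\qquad \mathbb E(q_{it}-Y_{it})_+^4\le M .
$$

Hou et al. (2026a) allow weak dependence. Requiring independence strengthens our lower bounds and restricts our upper bounds.

**Assumption 3.4 (Coverage Errors).** There are vectors $\alpha_i$ for which $d_{it}=P(Y_{it}\le X_{it}^\top\alpha_i)-\tau$ satisfies
$$
\sum_tX_{it}d_{it}=0\ \text{ for every }i,\qquad \frac1{NT}\sum_{i,t}d_{it}^2\le\delta^2,\qquad \max_{i,t}|d_{it}|\le\eta .
$$
The sequences $\delta=\delta_N$ and $\eta=\eta_N$ satisfy $0\le\delta\le\eta$, $\eta\to0$ and $N\eta^2\to\infty$.

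The first condition only says that $\alpha_i$ is the population quantile regression coefficient. By (2.2), the pseudo-response at $X_{it}^\top\alpha_i$ is unbiased for $\theta_{it}$ exactly when $d_{it}=0$. The moment condition used by Hou et al. (2026a) thus corresponds to $\delta=0$, in which case $\eta$ plays no role.

Fix a design satisfying Assumption 3.1, and let $\mathcal P(\delta,\eta)$ be the set of laws satisfying Assumptions 3.2–3.4. Define
$$
R_N(\delta,\eta)=\frac{r\{\bar v+(1-\tau)\bar m^2\omega\}}{\tau N}+\frac{\pi(1-\pi)\eta^4}{4\tau^2\underline f^2}, \tag{3.1}
$$
where
$$
\omega=\frac{N\delta^2}{N\delta^2+r\tau(1-\tau)},\qquad \pi=\min\Big\{\frac{\delta^2}{\eta^2},\frac12\Big\}.
$$
We abbreviate this to $R_N$ and note that $R_N\asymp N^{-1}+\delta^2\eta^2$.

**Theorem 3.1.** *There is a constant $M_0$, depending only on $(\tau,K,\bar m,\bar v,\underline f)$, with the following property. For every $\epsilon\in(0,1)$ there is $a_0>0$ such that, if $M\ge M_0$ and $a\le a_0$,*
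$$
\inf_{\widehat F}\ \sup_{P\in\mathcal P(\delta,\eta)}P\{L(\widehat F)\ge(1-\epsilon)R_N\}\longrightarrow1 .
$$

The infimum runs over all estimators, including those that know $\delta$ and $\eta$. The constant $a$ does not shrink with $N$, so the least favorable factors are strong. The next result gives the matching upper bound.

**Theorem 3.2.** *For all $a,M,\epsilon>0$, the relation*
$$
\sup_{P\in\mathcal P(\delta,\eta)}P\{L(\widehat F)>(1+\epsilon)R_N(\delta,\eta)\}\longrightarrow0 \tag{3.2}
$$
*holds for each of the following estimators:*

(i) *$\widehat F_{1-\omega}$;*

(ii) *the two-stage estimator $\widehat F_0$, provided that $N\delta^2\to\infty$;*

(iii) *the Stein estimator $\widehat F_{\widehat\gamma}$, provided that $N\delta^2\eta^2\to0$ or $N\delta^2\eta^2\to\infty$.*

The three parts of (3.1) have distinct origins. The term in $\bar v$ reflects the random size of exceedances and is always present. The term in $\bar m^2$ reflects their random occurrence, and it becomes unavoidable as $\delta$ passes $N^{-1/2}$. The last term arises because mixing distributions with equal ES and different quantiles changes the ES. It matters once $\delta\eta$ reaches $N^{-1/2}$.

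### 3.2 Comparison with the Two-Stage Estimator

The next theorem compares the estimators on each panel in the class. Write the singular value decomposition as $\Gamma=UDV^\top$, put $m^\circ_{it}=X_{it}^\top\alpha_i-\theta_{it}$, and define
$$
S_1=\frac1\tau\sum_{i,t}\|U_i\|^2v_{it},\qquad S_2=\frac{1-\tau}\tau\sum_{i,t}\|U_i\|^2m_{it}^2,\qquad S_3=\frac{\|U^\top(m^\circ\circ d)M_{(X^c,F)}\|^2}{\tau^2}.
$$
Bounded densities keep $m_{it}$ and $v_{it}$ away from zero, so $S_1\asymp S_2\asymp T$. Also $S_3=O(NT\delta^2)$.

**Theorem 3.3.** *Let $N\delta^2\eta^2\to0$. Uniformly over $\mathcal P(\delta,\eta)$,*
$$
NT\,L(\widehat F_0)=S_1+S_2+o_p(T),\qquad NT\,L(\widehat F_{\widehat\gamma})=S_1+\frac{S_2S_3}{S_2+S_3}+o_p(T).
$$
*If $\delta=0$, then in addition*
$$
N\|P_{\widehat F_0}-P_F\|^2\ge\frac{2(1-\tau)r^2}{\tau}-o_p(1),\qquad N\|P_{\widehat F_{\widehat\gamma}}-P_F\|^2\le\frac{2r\bar v}{\tau a^2}+o_p(1).
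$$

In this regime the correction never increases the loss to first order, and it reduces the loss by a constant factor when $N\delta^2$ is bounded. The last display shows that stronger factors cannot push the two-stage error below a fixed floor, because they also raise the variance of the pseudo-response.

For $\delta=0$, the ratio of the two losses is $1+S_2/S_1+o_p(1)$. If the exceedances have log-concave densities, then $v_{it}\le m_{it}^2$ (Barlow and Proschan, 1975), and $1+S_2/S_1\ge2-\tau$. For scale families at $\tau=0.05$, the ratio is about $2.2$ with Gaussian errors and about $1.7$ with Student $t_5$ errors.

### 3.3 Limits of Adaptation

Theorem 3.2(iii) omits the case $N\delta^2\eta^2\asymp1$. No other estimator can avoid an omission.

**Theorem 3.4.** *Let $M\ge M_0$ and $\delta_*=\{r\tau(1-\tau)/N\}^{1/2}$. There are constants $A,\epsilon,a_0>0$ such that the following holds for $\eta=AN^{-1/4}$ and $a\le a_0$. Every estimator that satisfies (3.2) on $\mathcal P(\delta_*,\eta)$ has*
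$$
\sup_{P\in\mathcal P(\eta,\eta)}P\{L(\widehat F)>(1+\epsilon)R_N(\eta,\eta)\}\longrightarrow1 .
$$

An estimator that is efficient on the smaller class must accept a first-order bias. The larger class contains panels that generate the same data and whose hidden second-order bias has the same sign, so the two biases add.

## 4 Conclusion

For conditionally independent panels with strong factors and the designs of Assumption 3.1, we have determined how far two-stage recovery of ES factors can be improved. The procedure is inefficient when the quantile is factor-free, and exceedance indicators recover the loss. It is minimax to the leading constant once the permitted coverage errors exceed $N^{-1/2}$ in order while still vanishing uniformly.

Our upper bounds do not cover dependent errors, covariates driven by the latent factors, $T=o(N)$ or $\tau\to0$. The exact constant under a large prescribed factor strength also remains open.

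## References

Armstrong, T. B. and M. Kolesár (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77, 1229–1279.

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

Barlow, R. E. and F. Proschan (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Cheng, X., Z. Liao and R. Shi (2019). On uniform asymptotic risk of averaging GMM estimators. *Quantitative Economics* 10, 931–979.

Chernozhukov, V., C. Hansen, Y. Liao and Y. Zhu (2023). Inference for low-rank models. *Annals of Statistics* 51, 1309–1330.

Dimitriadis, T., T. Fissler and J. Ziegel (2022). The efficiency gap. arXiv:2010.14146.

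Fissler, T. and J. F. Ziegel (2016). Higher order elicitability and Osband's principle. *Annals of Statistics* 44, 1680–1707.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* 106, 746–762.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics* 190, 115–132.

He, X., K. M. Tan and W.-X. Zhou (2023). Robust estimation and inference for expected shortfall regression with many regressors. *Journal of the Royal Statistical Society B* 85, 1223–1246.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Hou, Y., X. Kong, Y. Wang and B. Wu (2026a). Expected shortfall panel regression. arXiv:2604.12458.

Hou, Y., X. Kong, Y. Wang and B. Wu (2026b). Expected shortfall factor models: common tail losses and expected returns. arXiv:2609.10587.

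James, W. and C. Stein (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium* 1, 361–379.

Jin, S., K. Miao and L. Su (2021). On factor models with random missing: EM estimation, inference, and cross validation. *Journal of Econometrics* 222, 745–777.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society* 133, 1273–1282.

Liu, L., R. Mukherjee and J. M. Robins (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* 16, 120–133.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

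Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

---

# Supplementary Materials

Section A proves Theorem 3.1, Section B proves Theorems 3.2 and 3.3, and Section C proves Theorem 3.4. We write $M_c=M_{X^c}$ and take $N$ large throughout.

## A Proof of Theorem 3.1

Fix a small $\epsilon\in(0,1/2)$. Here and in Section C, the constants $C$ do not depend on $\epsilon$, while $O(\cdot)$ and $o(\cdot)$ terms may. It suffices to obtain the factor $1-C\epsilon$ along subsequences on which $N\delta^2$ has a limit in $[0,\infty]$.

**Step 1: A family of cell distributions.** Choose a compactly supported Lipschitz density that has $\tau$-quantile $0$, equals $\underline f$ near $0$, and has exceedance mean $\bar m$ and variance $\bar v$. Its lower tail can be built from a piece of small mass next to $0$ and a smooth density on $(-\infty,0)$ whose first two moments are adjusted.

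Let $g_0$ be the density of $1-\epsilon$ times such a variable. Its parameters are
$$
m_0=(1-\epsilon)\bar m,\qquad v_0=(1-\epsilon)^2\bar v,\qquad f_0=\underline f/(1-\epsilon).
$$
Choose $M_0\ge2K$ so that $g_0$ satisfies the bounds of Assumption 3.3 strictly for every $\epsilon\in(0,1/2)$.

Put $\chi_1(w)=\tau^{-1}(w+m_0)\mathbf 1(w\le0)$ and $\chi_2(w)=\mathbf 1(w\le0)-\tau$. In $L^2(g_0)$ the functions $1,\chi_1,\chi_2$ are orthogonal, with squared norms $1$, $v_0/\tau$ and $\tau(1-\tau)$. Moreover,
$$
\tau^{-1}\min(w,0)=-m_0+\chi_1(w)-m_0\chi_2(w)/\tau. \tag{A.1}
$$

Smooth compactly supported functions vanishing near $0$ form a dense subspace of $L^2(g_0)$. A dense subspace meets every closed affine subspace of finite codimension in a dense subset. Hence there are such functions $\psi_1,\psi_2$ with
$$
\int\psi_jg_0=0,\qquad \int\psi_j\chi_lg_0=\mathbf 1(j=l),
$$
and with $\psi_j$ within $\epsilon$ of $\chi_j/\int\chi_j^2g_0$ in $L^2(g_0)$. Define
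$$
g_{s,e}=g_0(1+s\psi_1+e\psi_2).
$$
There is $s_0=s_0(\epsilon)\in(0,1]$ such that the following holds for $|s|+|e|\le s_0$. We have $|s\psi_1+e\psi_2|\le\epsilon$, and the distribution function equals $\tau+e+f_0w$ on a fixed neighborhood of $0$ containing the quantile $-e/f_0$. By continuity, $g_{s,e}$ satisfies Assumption 3.3. By (2.2) and (A.1), its ES is exactly
$$
-m_0+s-\frac{m_0e}{\tau}+\frac{e^2}{2\tau f_0}. \tag{A.2}
$$
Take $a_0=s_0/(4\sqrt r)$.

**Step 2: The prior.** Split the units into $r$ groups of sizes $n_k=N/r+O(1)$. Fix $\varphi_1,\dots,\varphi_r\in\{\pm1\}^T$ with
$$
\varphi_k^\top\varphi_l/T\to\mathbf 1(k=l),\qquad \max_i\|X_i^\top\varphi_k\|/T\to0 .
$$
Such vectors exist by Hoeffding's inequality applied to random signs.

Let $\varrho$ be a smooth, symmetric, compactly supported density with variance $1$, Fisher information at most $1+\epsilon$, and first absolute moment at least $1/2$. A smooth truncation of the normal density, rescaled, has these properties. Put $\eta_1=(1-\epsilon)\eta$ and
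$$
(\delta_1,\pi_1)=\begin{cases}((1-\epsilon)\delta,\ 0)&\text{if }N\delta^2\text{ is bounded},\\ ((\epsilon N)^{-1/2},\ \pi)&\text{if }N\delta^2\to\infty .\end{cases}
$$

Draw the following variables independently. Let $x_{kt}$ and $y_{kt}$ be $(\epsilon N)^{-1/2}$ and $\delta_1$ times draws from $\varrho$. Let $\zeta_{kt}$ be Bernoulli$(\pi_1)$, and let $\sigma_{it}$ be uniform signs. For unit $i$ in group $k$, set
$$
e_{it}=y_{kt}+\zeta_{kt}\sigma_{it}\eta_1,\qquad \vartheta_{kt}=-m_0+2\sqrt r\,a\varphi_{kt}+x_{kt}+\frac{y_{kt}^2+\zeta_{kt}\eta_1^2}{2\tau f_0},
$$
$$
s_{it}=\vartheta_{kt}+m_0+\frac{m_0e_{it}}\tau-\frac{e_{it}^2}{2\tau f_0}.
$$
Given these variables, let the $Y_{it}$ be independent with densities $g_{s_{it},e_{it}}$. Since $|s_{it}|+|e_{it}|\le s_0/2+o(1)$, Assumption 3.3 holds. By (A.2), $\theta_{it}=\vartheta_{kt}$.

**Step 3: The prior concentrates on the class.** In group $k$ we have $\Gamma_i=M_c\vartheta_k$, which equals $2\sqrt r\,a\varphi_k+o(1)$ entrywise. Thus $\sigma_r(\Gamma)=(2+o(1))a\sqrt{NT}$ and $\max_i\|X_i^\top F\|/T\to0$. This gives Assumption 3.2.

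Take $\alpha_i=-f_0^{-1}(X_i^\top X_i)^{-1}X_i^\top e_i$. The $e_{it}$ are centered and independent over $t$. They are bounded by $(1-\epsilon+o(1))\eta$, because $\delta_1=O(N^{-1/2})=o(\eta)$. Hoeffding's inequality gives $\max_i\|\alpha_i\|=o_p(\eta)$. With probability tending to one, therefore,
$$
d_i=e_i+f_0X_i\alpha_i=M_{X_i}e_i,\qquad \max_{i,t}|d_{it}|\le\eta,\qquad \|d\|\le\|e\| .
$$

The law of large numbers gives
$$
\|e\|/\sqrt{NT}\le(1+o_p(1))(\delta_1+\sqrt{\pi_1}\,\eta_1)\le(1-\epsilon+o_p(1))\delta .
$$
In the case $N\delta^2\to\infty$ we used $T\pi\to\infty$ and $\delta_1=o(\delta)$. Hence the prior probability of $\mathcal P(\delta,\eta)$ tends to one.

**Step 4: Posterior variance.** The density $g_{s,e}$ is affine in $(s,e)$. Averaging over the signs shows that, given $(x,y,\zeta)$, the observations are independent with densities
$$
g_{\bar s_{kt},\,y_{kt}},\qquad \bar s_{kt}=2\sqrt r\,a\varphi_{kt}+x_{kt}+m_0y_{kt}/\tau. \tag{A.3}
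$$
These do not involve $\zeta$. So $\zeta$ is independent of $(x,y,Y)$, and the posterior is a product over $(k,t)$.

We apply the van Trees argument (Gill and Levit, 1995) to one block $(k,t)$. For $\nu\in\mathbb R$, let $\mathcal S$ be $\partial_x+\nu\partial_y$ applied to the logarithm of the joint density of $(x,y)$ and the $n_k$ observations. Integration by parts gives $\mathbb E[\{\mathbb E(x\mid Y)-x\}\mathcal S]=1$. Hence $\mathbb E\operatorname{Var}(x\mid Y)\ge1/\mathbb E\mathcal S^2$.

In this direction the density (A.3) has derivative $g_0\{(1+\nu m_0/\tau)\psi_1+\nu\psi_2\}$. Therefore
$$
\mathbb E\mathcal S^2\le(1+C\epsilon)\Big[\frac{n_k\tau}{v_0}\Big(1+\frac{\nu m_0}\tau\Big)^2+\nu^2\Big\{\frac{n_k}{\tau(1-\tau)}+\frac1{\delta_1^2}\Big\}\Big]+2\epsilon N .
$$
The minimum of the square bracket over $\nu$ is the reciprocal of
$$
\frac{v_0}{n_k\tau}+\frac{m_0^2}{\tau^2}\Big\{\frac{n_k}{\tau(1-\tau)}+\frac1{\delta_1^2}\Big\}^{-1}.
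$$
If $\delta_1=0$, we take $\nu=0$ and the second term is absent. This expression is at most $C/N$, so the term $2\epsilon N$ costs a factor $1+C\epsilon$. For both choices of $\delta_1$ we obtain
$$
\mathbb E\operatorname{Var}(x_{kt}\mid Y)\ge(1-C\epsilon)\frac{r\{\bar v+(1-\tau)\bar m^2\omega\}}{\tau N}.
$$

Put $\bar\vartheta=\mathbb E(\vartheta\mid Y)$ and $\vartheta^\circ=\vartheta-\bar\vartheta$. The term $y_{kt}^2=O(1/N)$ changes the posterior standard deviation by $O(1/N)$. The term in $\zeta_{kt}$ adds the variance $\pi_1(1-\pi_1)\eta_1^4/(2\tau f_0)^2$. When $N\delta^2$ is bounded, the last term of (3.1) is $o(1/N)$. In both cases, then,
$$
\mathbb E(\vartheta^\circ_{kt})^2\ge(1-C\epsilon)R_N. \tag{A.4}
$$

**Step 5: The loss.** Let $\widehat F$ be any estimator and put $\widehat M=M_{(X^c,\widehat F)}$. Then $NT\,L(\widehat F)\ge\sum_kn_k\|\widehat M\vartheta_k\|^2$, and
$$
\|\widehat M\vartheta_k\|^2=\|\widehat M\bar\vartheta_k\|^2+2\langle\widehat M\bar\vartheta_k,\vartheta_k^\circ\rangle+\|\vartheta^\circ_k\|^2-\|(I-\widehat M)\vartheta_k^\circ\|^2 .
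$$
Given $Y$, the entries of $\vartheta_k^\circ$ are independent, centered and uniformly $o(1)$, and $I-\widehat M$ is a fixed projection of rank at most $p+1+r$. The last term is therefore $o_p(1)$, and the inner product is $o_p(1)\|\widehat M\bar\vartheta_k\|$.

The entries of $\vartheta_k^\circ$ are also independent unconditionally, so $\operatorname{Var}\|\vartheta_k^\circ\|^2=o(1)\,\mathbb E\|\vartheta_k^\circ\|^2$. Using (A.4) and $TR_N\ge c$, we conclude that
$$
L(\widehat F)\ge\{1-C\epsilon-o_p(1)\}R_N+\frac1{2NT}\sum_kn_k\|\widehat M\bar\vartheta_k\|^2, \tag{A.5}
$$
uniformly in $\widehat F$. Together with Step 3, this proves the theorem. ∎

## B Proofs of Theorems 3.2 and 3.3

We argue along an arbitrary sequence of laws in $\mathcal P(\delta,\eta)$, which gives uniformity. Put $\kappa=(NTR_N)^{1/2}$, so that $c\sqrt T\le\kappa=o(\sqrt{NT})$. Call a matrix *negligible* if its Frobenius norm is $o_p(\kappa)$. Write $M_*=M_{(X^c,F)}$.

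We use three facts.

1. An $N\times T$ matrix of independent centered entries with bounded fourth moments has operator norm $O_p(\sqrt N+\sqrt T)=O_p(\sqrt T)$ (Latała, 2005).

2. If a rank-$r$ matrix is perturbed by $E$ with $\|E\|_{\rm op}\le\sigma_r/2$, the projections on its leading left and right singular spaces move by at most $2\|E\|_{\rm op}/\sigma_r$ in operator norm (Wedin, 1972).

3. Assumption 3.2 gives $\|U_i\|\le C/\sqrt N$ and $|V_{tl}|\le C/\sqrt T$. Hence $\|U^\top\operatorname{diag}(z)B\|\le CN^{-1/2}\|z\|\,\|B\|_{\rm op}$, and
$$
U^\top\operatorname{diag}(z)B\ \text{ is negligible if }\ \|z\|=O_p(\kappa/\sqrt T)\ \text{ and }\ \|B\|_{\rm op}=o_p(\sqrt{NT}). \tag{B.1}
$$

**Step 1: Population quantities.** Let $u_{it}=X_{it}^\top\alpha_i$. The density conditions give $|u_{it}-q_{it}|\le2|d_{it}|/\underline f$. Define
$$
b_{it}=\theta_{it}-\mathbb EZ_{it}(u_{it}),\qquad \xi_{it}=Z_{it}(u_{it})-\mathbb EZ_{it}(u_{it}),\qquad h_{it}=\mathbf 1(Y_{it}\le u_{it})-\tau-d_{it}.
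$$
The density is at least $\underline f-C\eta$ between $q_{it}$ and $u_{it}$. By (2.2),
$$
0\le b_{it}\le(1+C\eta)\frac{d_{it}^2}{2\tau\underline f},\qquad \|b\|\le C\delta\eta\sqrt{NT}\le C\kappa. \tag{B.2}
$$

At the true quantile we have the decomposition
$$
Z_{it}(q_{it})-\theta_{it}=\frac{(Y_{it}-\theta_{it})\mathbf 1(Y_{it}\le q_{it})}\tau-\frac{m_{it}\{\mathbf 1(Y_{it}\le q_{it})-\tau\}}\tau ,
$$
whose two terms are centered and uncorrelated. Replacing $q_{it}$ by $u_{it}$ changes the pseudo-response and the indicator by $o(1)$ in $L^2$. Hence, uniformly in $i$, $t$ and $\gamma\in[0,1]$,
$$
\operatorname{Var}\Big(\xi_{it}+\frac{\gamma m^\circ_{it}h_{it}}\tau\Big)=\frac{v_{it}+(1-\gamma)^2(1-\tau)m_{it}^2}\tau+o(1). \tag{B.3}
$$

**Step 2: First-stage error.** Let $\Delta_i=\widehat\alpha_i-\alpha_i$ and $\Xi=\widehat Z-Z(u)$. By Lemma B.1 below, $\sum_i\|\Delta_i\|^2=O_p(N/T)=O_p(1)$, and $\max_i\|\Delta_i\|\le T^{-2/5}$ with probability tending to one. In particular $\|\Xi\|=O_p(\sqrt T)$.

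On this event, $\Xi_{it}$ equals $-\tau^{-1}(h_{it}+d_{it})X_{it}^\top\Delta_i$ up to a remainder bounded by $CT^{-2/5}\mathbf 1(|Y_{it}-u_{it}|\le KT^{-2/5})$. The remainder has squared Frobenius norm $O_p(NT^{-1/5})=o_p(T)$. The linear part is covered by (B.1). So $U^\top\Xi$ is negligible.

Let $\Upsilon=\widehat H-h-d$. Its rows are independent, and Lemma B.1 gives
$$
\mathbb E\|U^\top(m^\circ\circ\Upsilon)\|^2\le C\|\mathbb E\Upsilon\|^2+C\sum_{i,t}\|U_i\|^2\,\mathbb E\Upsilon_{it}^2=o(T). \tag{B.4}
$$
For every deterministic matrix $B$ with bounded entries, we also have
$$
\|B\circ\widehat H\|_{\rm op}\le\|B\circ h\|_{\rm op}+C\|d\|+C\|\Upsilon\|=o_p(\sqrt{NT}). \tag{B.5}
$$

**Step 3: The iterations.** The matrix $E_0=\widehat Z-\theta=\xi-b+\Xi$ satisfies
$$
\|E_0\|_{\rm op}=O_p(\kappa),\qquad \max_i\|E_{0,i}\|=O_p(\sqrt T),\qquad \sum_i\|X_i^\top E_{0,i}\|^2=O_p(T\kappa^2).
$$
Consider a regression step that uses the factor matrix $\bar V$. Suppose that $\bar V$ is empty, as in the first step, or that $\bar V^\top X^c=0$ and $\|P_{\bar V}-P_V\|_{\rm op}\le1/(2MK^2)$. Then $\lambda_{\min}(X_i^\top M_{\bar V}X_i/T)\ge1/(2M)$, and
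$$
z_i:=\widehat\beta_i-\beta_i=(X_i^\top M_{\bar V}X_i)^{-1}X_i^\top M_{\bar V}(\Gamma_i+E_{0,i}).
$$
Hence $\max_i\|z_i\|\le C(1+\max_i\|E_{0,i}\|/\sqrt T)$.

The rows of $W$ are orthogonal to $X^c$. Therefore
$$
W=\Gamma+E,\qquad E=(E_0-J)M_c,\qquad J=\sum_j\operatorname{diag}(z_{1j},\dots,z_{Nj})X^{(j)},
$$
where $j$ runs over the unit-specific covariates. By Assumption 3.1(iii), $\|E\|_{\rm op}$ is bounded by a single $O_p(\kappa)$ variable that does not depend on the step. Fact 2 gives
$$
\|P_{\widehat U}-P_U\|_{\rm op}+\|P_{\widehat V}-P_V\|_{\rm op}=O_p(R_N^{1/2}). \tag{B.6}
$$
Also $\widehat V^\top X^c=0$. By induction, these statements hold at all steps simultaneously with probability tending to one.

Next, $\sum_i\|z_i\|^2=O_p(\kappa^2/T)$. The contribution of $E_0$ to this sum is at most $CT^{-2}\sum_i\|X_i^\top E_{0,i}\|^2+CT^{-1}\|E_0\|_{\rm op}^2$. After the first step, the contribution of $\Gamma$ is at most $CT^{-1}\|\Gamma M_{\bar V}\|^2$, and (B.6) applies. At the first step we use $\Gamma X^c=0$ and $\|DU_i\|\le C\sqrt T$ to obtain
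$$
\sum_i\|X_i^\top\Gamma_i\|^2\le CT\sum_j\|X^{(j)}V\|^2\le CT^2. \tag{B.7}
$$
This proves the claim, and (B.1) shows that $U^\top J$ is negligible.

Let $O=(\widehat U^\top U)^{-1}$. By (B.6), its singular values are $1+o_p(1)$, and $O\widehat U^\top-U^\top=O\widehat U^\top M_U$ has norm $O_p(R_N^{1/2})$. Thus
$$
O\widehat U^\top W=DV^\top+U^\top(\xi-b)M_c+\text{negligible}. \tag{B.8}
$$

**Step 4: The correction.** Put $\Psi=WP_{\widehat V}-\Gamma=EP_{\widehat V}-\Gamma M_{\widehat V}$, so that $\|\Psi\|=O_p(\kappa)$. Then
$$
\widehat m_{it}-m^\circ_{it}=X_{it}^\top(\Delta_i-z_i)-\Psi_{it},\qquad \|\widehat m-m^\circ\|=O_p(\kappa).
$$
We claim that $U^\top\{(\widehat m-m^\circ)\circ\widehat H\}$ is negligible. The covariate part is covered by (B.1) and (B.5). We split $\Psi$ into three parts.

- The part $M_U\Psi M_V=M_UP_{\widehat U}WP_{\widehat V}M_V$ has norm $O_p(R_N\sqrt{NT})=o_p(\kappa)$ by (B.6).

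- The part $M_U\Psi P_V$ is a sum of $r$ matrices $z(\sqrt TV_{\cdot l})^\top$ with $\|z\|=O_p(\kappa/\sqrt T)$. The entries of $\sqrt TV$ are bounded, so (B.1) and (B.5) apply.

- The part $P_U\Psi$ is a sum of $r$ matrices $U_{\cdot l}w^\top$ with $\|w\|=O_p(\kappa)$. Each contributes $w_t\sum_iU_{ik}U_{il}\widehat H_{it}$ to entry $(k,t)$. This sum has independent terms bounded by $C/N$, and its mean is uniformly $o(1)$ by Lemma B.1. Hoeffding's inequality and $T\le N^K$ show that its maximum over $t$ is $o_p(1)$.

The claim follows. By (B.5) we also have $\|\widehat m\circ\widehat H\|_{\rm op}=o_p(\sqrt{NT})$. In view of (B.6), replacing $O\widehat U^\top$ by $U^\top$ and $M_{(X^c,\widehat V)}$ by $M_*$ changes $O\widehat G$ negligibly. With (B.4), this yields
$$
O\widehat G=\tau^{-1}U^\top(m^\circ\circ h)M_*+\mu+\text{negligible},\qquad \mu=\tau^{-1}U^\top(m^\circ\circ d)M_*. \tag{B.9}
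$$
Note that $\|\mu\|^2=S_3$.

Finally,
$$
\widehat S_2=S_2+o_p(T). \tag{B.10}
$$
Indeed, Step 3 gives $\max_i\|\widehat m_i\|^2=O_p(T)$, and $\sum_i\big|\|\widehat U_i\|^2-\|U_i\|^2\big|\le2r\|P_{\widehat U}-P_U\|_{\rm op}=o_p(1)$. In addition, $\sum_i\|U_i\|^2\|\widehat m_i-m_i\|^2\le C\|\widehat m-m\|^2/N=o_p(T)$.

**Step 5: Expansion of the loss.** Let $\gamma\in[0,1]$ be deterministic with $\gamma\|\mu\|=O(\kappa)$. Let $\tilde\gamma$ be any weight for which $(\tilde\gamma-\gamma)\widehat G$ is negligible, and put $\widetilde M=M_{\widehat F_{\tilde\gamma}}$.

By (B.8) and (B.9), $O\widehat F_{\tilde\gamma}^\top-DV^\top$ has norm $O_p(\kappa)$. Fact 2 gives $\|\widetilde M-M_V\|_{\rm op}=o_p(1)$. Since $\widehat F_{\tilde\gamma}^\top\widetilde M=0$, we obtain
$$
-DV^\top\widetilde M=U^\top\Big(\xi+\frac{\gamma\,m^\circ\circ h}\tau\Big)M_*+\gamma\mu-\bar b+\text{negligible},\qquad \bar b=U^\top bM_*. \tag{B.11}
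$$

If a matrix $\mathcal E$ has independent centered entries with bounded fourth moments and $B$ is deterministic, then
$$
\|U^\top\mathcal EM_*+B\|^2=\sum_{i,t}\|U_i\|^2\operatorname{Var}(\mathcal E_{it})+\|B\|^2+O_p(\sqrt T+\|B\|). \tag{B.12}
$$
This follows from Chebyshev's inequality, because the columns of $U^\top\mathcal E$ are independent with bounded fourth moments and $I-M_*$ has bounded rank. Combining (B.3), (B.11) and (B.12) gives
$$
NT\,L(\widehat F_{\tilde\gamma})=S_1+(1-\gamma)^2S_2+\|\gamma\mu-\bar b\|^2+o_p(\kappa^2). \tag{B.13}
$$

**Step 6: Proof of Theorem 3.3.** Here $\kappa\asymp\sqrt T$, and $b$ is negligible by (B.2). Taking $\gamma=0$ in (B.13) gives the first expansion.

By (B.9) and (B.12), $\|\widehat G\|^2=(1+o_p(1))(S_2+S_3)$. By (B.10), $\widehat\gamma=(1+o_p(1))\gamma_*$ with $\gamma_*=S_2/(S_2+S_3)$. Since $\gamma_*(S_2+S_3)^{1/2}\le S_2^{1/2}$, Step 5 applies with $\gamma=\gamma_*$ and $\tilde\gamma=\widehat\gamma$. This gives the second expansion.

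Now let $\delta=0$, so that $\mu=\bar b=0$ and $\gamma_*=1$. We have $\|P_{\widehat F_{\tilde\gamma}}-P_F\|^2=2\|V^\top\widetilde M\|^2$. Multiply (B.11) by the bounded matrix $\sqrt{NT}D^{-1}$ and argue as in (B.12):
$$
\|P_{\widehat F_{\tilde\gamma}}-P_F\|^2=\frac2\tau\sum_{i,t}\|D^{-1}U_i\|^2\{v_{it}+(1-\gamma)^2(1-\tau)m_{it}^2\}+o_p(1/N).
$$
For $\gamma=1$, the stated bound follows from $\sum_i\|D^{-1}U_i\|^2\le r/(a^2NT)$.

For $\gamma=0$, note that $m_i=X_i(\alpha_i-\beta_i)-\Gamma_i$. Hence $\|m_i\|^2\ge\|DU_i\|^2-\|P_{X_i}\Gamma_i\|^2$. By (B.7), the subtracted terms contribute $O(N^{-2})$ in total. Two applications of the Cauchy–Schwarz inequality give
$$
\sum_i\|D^{-1}U_i\|^2\|DU_i\|^2\ge\sum_i\|U_i\|^4\ge r^2/N .
$$
This proves Theorem 3.3.

**Step 7: Proof of Theorem 3.2.** Since $\sum_i\|U_i\|^2=r$,
$$
S_1\le\frac{rT\bar v}\tau,\qquad S_2\le\frac{rT(1-\tau)\bar m^2}\tau,\qquad \|\mu\|^2\le\frac{(\bar m+C\eta)^2NT\delta^2}{\tau^2}.
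$$
By (B.2), the entries of $b$ lie in $[0,b_+]$ with $b_+=(1+C\eta)\eta^2/(2\tau\underline f)$. Their average $b_{\rm av}$ is at most $b_+\delta^2/\eta^2$. The projection $M_*$ annihilates constants, so
$$
\|\bar b\|^2\le\sum_{i,t}(b_{it}-b_{\rm av})^2\le NT\,b_{\rm av}(b_+-b_{\rm av})\le NT\,\pi(1-\pi)b_+^2 .
$$

For (i), take $\gamma=1-\omega$. Then $\gamma N\delta^2\le r\tau(1-\tau)$. Thus $\gamma\|\mu\|=O(\sqrt T)$, and the cross term in (B.13) is at most $C\gamma\delta^2\eta NT=o(T)$. The identity
$$
\omega^2r\tau(1-\tau)+(1-\omega)^2N\delta^2=\omega\,r\tau(1-\tau)
$$
now bounds (B.13) by $(1+o_p(1))NTR_N$.

For (ii), take $\gamma=0$ and note that $\omega\to1$.

For (iii), suppose first that $N\delta^2\eta^2\to0$. The weight $\gamma_*$ minimizes $(1-\gamma)^2S_2+\gamma^2S_3$, so the claim follows from Step 6 and the computation in (i). If $N\delta^2\eta^2\to\infty$, then $\widehat\gamma\|\widehat G\|\le\widehat S_2^{1/2}=O_p(\sqrt T)=o_p(\kappa)$. Step 5 applies with $\gamma=0$ and $\tilde\gamma=\widehat\gamma$, and we conclude as in (ii). ∎

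**Lemma B.1.** *There are $x_0,c,C>0$ such that, uniformly over $\mathcal P(\delta,\eta)$ and $i$,*

(i) *$P(\|\Delta_i\|>x)\le Ce^{-cTx^2}$ for $0\le x\le x_0$;*

(ii) *$\max_t\mathbb E\Upsilon_{it}^2=o(1)$ and $\sum_t(\mathbb E\Upsilon_{it})^2=o(1)$.*

*Proof.* Drop the index $i$. Let $\rho_\tau$ be the check loss, and put
$$
Q(w)=\sum_s\{\rho_\tau(Y_s-u_s-X_s^\top w)-\rho_\tau(Y_s-u_s)\}.
$$
The sum runs either over all periods, with minimizer $\Delta$, or over $s\ne t$, with minimizer $\Delta^{(t)}$. In both cases $\|\sum_sX_sd_s\|\le K$. The identity of Knight (1998) gives, almost surely,
$$
Q(w)=w^\top\sum_sX_s(h_s+d_s)+\sum_s\int_0^{X_s^\top w}\{\mathbf 1(Y_s\le u_s+z)-\mathbf 1(Y_s\le u_s)\}\,dz .
$$

(i) The densities are at least $\underline f/2$ on a fixed neighborhood of $u_s$. So $\mathbb EQ(w)\ge cT\|w\|^2-K\|w\|$ for $\|w\|\le x_0$. Symmetrization and contraction give $\mathbb E\sup_{\|w\|\le x}|Q-\mathbb EQ|\le Cx\sqrt T$. Changing one observation moves this supremum by at most $2Kx$.

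Once $x\sqrt T$ exceeds a constant, the bounded differences inequality shows that $Q>0$ on the sphere $\|w\|=x$ with probability at least $1-e^{-cTx^2}$. By convexity, every minimizer then lies inside the sphere. This proves (i) for both $\Delta$ and $\Delta^{(t)}$.

(ii) Let $\Sigma=T^{-1}\sum_{s\ne t}g_s(u_s)X_sX_s^\top$ and $\mathcal Z=T^{-1/2}\sum_{s\ne t}X_sh_s$. For fixed $w$, the integral term of $Q(w/\sqrt T)$ has mean $\frac12w^\top\Sigma w+O(T^{-1/2})$ and variance $O(T^{-1/2})$. Thus
$$
Q(w/\sqrt T)=w^\top\mathcal Z+\tfrac12w^\top\Sigma w+o_p(1).
$$
For convex functions with such an expansion, with $\mathcal Z=O_p(1)$ and $\Sigma$ converging to a positive definite matrix, the minimizer is $-\Sigma^{-1}\mathcal Z+o_p(1)$ (Hjort and Pollard, 1993, Basic Corollary). We apply this along subsequences of any sequence of laws and indices $(i,t)$.

Part (i) supplies uniform integrability, and $\mathbb E\mathcal Z=0$. Hence $\mathbb E\{\Delta^{(t)}\mathbf 1(\|\Delta^{(t)}\|\le x_0)\}=o(T^{-1/2})$ uniformly. The vector $\Delta^{(t)}$ is independent of $Y_t$, and $g_t$ is Lipschitz. A Taylor expansion and (i) therefore show that
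$$
\Upsilon_t'=\mathbf 1(Y_t\le u_t+X_t^\top\Delta^{(t)})-\mathbf 1(Y_t\le u_t)
$$
has mean $o(T^{-1/2})$, uniformly.

If the residual of period $t$ at $\Delta$ is nonzero, then its residual at $\Delta^{(t)}$ has the same strict sign. Otherwise a small move from $\Delta$ toward $\Delta^{(t)}$ would strictly lower the $t$-th loss without raising the sum of the others. So $\Upsilon_t=\Upsilon_t'$ unless $Y_t=\widehat u_t$.

Put $p_t=P(Y_t=\widehat u_t)$. Almost surely at most $p+1$ residuals vanish, so $\sum_tp_t\le p+1$. Both $p_t$ and $\mathbb E\Upsilon_t^2$ are at most
$$
P(|Y_t-u_t|\le KT^{-2/5})+P(\|\Delta\|>T^{-2/5})=o(1).
$$
It follows that $\sum_t(\mathbb E\Upsilon_t)^2\le2\sum_t(\mathbb E\Upsilon'_t)^2+2\sum_tp_t^2=o(1)$. ∎

## C Proof of Theorem 3.4

We choose $A$ and $\epsilon$ at the end. The constants $C$ depend on neither, and $a_0$ is as in Section A. Put $R'=R_N(\delta_*,\eta)$ and $b_0=A^2/(2\tau\underline f)$. Then
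$$
NR'\to\frac{r\{\bar v+(1-\tau)\bar m^2/2\}}\tau,\qquad NR_N(\eta,\eta)\to C_2+\frac{b_0^2}4,\qquad C_2=\frac{r\{\bar v+(1-\tau)\bar m^2\}}\tau .
$$

**Step 1: Efficiency determines the fitted space.** Use the prior of Section A with $\delta=\delta_*$, so that $\zeta=0$. Define the statistic
$$
\ell_{kt}=-m_0+\frac1{n_k}\sum_{i\in\text{group }k}\Big\{\chi_1(Y_{it})-\frac{m_0}{2\tau}\chi_2(Y_{it})\Big\}.
$$
By (A.3), its mean given $(x,y)$ is $\vartheta_{kt}+m_0y_{kt}/(2\tau)+O(1/N)$. Since $g_{s,e}\le(1+\epsilon)g_0$, its conditional variance is at most $(1+\epsilon)\{v_0+(1-\tau)m_0^2/4\}/(\tau n_k)$. Therefore
$$
\mathbb E(\ell_{kt}-\vartheta_{kt})^2\le(1+\epsilon+o(1))R' .
$$
Subtracting (A.4) gives $\mathbb E(\ell_{kt}-\bar\vartheta_{kt})^2\le C\epsilon/N$. The variables $\sqrt N(\ell_{kt}-\bar\vartheta_{kt})$ are independent over $t$ and have bounded fourth moments, so the law of large numbers applies to their squares.

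Suppose that $\widehat F$ satisfies (3.2) on $\mathcal P(\delta_*,\eta)$. Then (A.5) gives $\sum_kn_k\|\widehat M\bar\vartheta_k\|^2\le C\epsilon T$ with probability tending to one. Consequently, with probability tending to one,
$$
\frac1T\sum_kn_k\|\widehat M\ell_k\|^2\le C\epsilon. \tag{C.1}
$$
The bound on the loss also gives $\|\widehat M\varphi_k\|=o_p(\sqrt T)$ for each $k$. Since $\widehat F$ has only $r$ columns,
$$
\|\widehat M-M_{(X^c,\varphi_1,\dots,\varphi_r)}\|_{\rm op}=o_p(1). \tag{C.2}
$$

**Step 2: A second prior with the same data.** Keep $x$ and $y$, but now set $\zeta_{kt}=\mathbf 1(y_{kt}<0)$. The $e_{it}$ remain centered, independent over $t$, and bounded by $(1-\epsilon+o(1))\eta$. Step 3 of Section A shows that the resulting law belongs to $\mathcal P(\eta,\eta)$ with probability tending to one.

By (A.3), the joint law of $(x,y,Y)$ is unchanged, so (C.1) and (C.2) still hold. The ES is now
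$$
\vartheta'_{kt}=\vartheta_{kt}+B\zeta_{kt},\qquad B=\frac{\eta_1^2}{2\tau f_0}=\frac{(1-\epsilon)^3b_0}{\sqrt N},
$$
where $\vartheta$ denotes the ES under the first prior.

Put $w_{kt}=\vartheta'_{kt}-\ell_{kt}-B/2$. These variables are independent over $t$ and have mean $O(1/N)$, and $\sqrt Nw_{kt}$ has bounded fourth moments. Their conditional mean is
$$
\mathbb E(w_{kt}\mid x,y)=-\operatorname{sign}(y_{kt})\Big\{\frac B2+\frac{m_0|y_{kt}|}{2\tau}\Big\}+O(1/N).
$$
Since $\mathbb E|y_{kt}|\ge\delta_1/2$, there is $c_2>0$, independent of $A$ and $\epsilon$, such that
$$
N\,\mathbb Ew_{kt}^2\ge(1-\epsilon)^6b_0^2/4+c_2b_0-o(1).
$$

A fixed projection of bounded rank captures only $o_p(T/N)$ of $\|w_k\|^2$. By (C.2), $\|\widehat Mw_k\|^2=\mathbb E\|w_k\|^2+o_p(T/N)$. Also $\widehat M\vartheta'_k=\widehat Mw_k+\widehat M\ell_k$, because $\widehat M$ annihilates constants. The triangle inequality and (C.1) give
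$$
\{NL(\widehat F)\}^{1/2}\ge\{(1-\epsilon)^6b_0^2/4+c_2b_0\}^{1/2}-C\sqrt\epsilon-o_p(1).
$$

Choose $A$ so that $c_2b_0=C_2+1$. Then choose $\epsilon$ so small that the deterministic part of the right side exceeds $\{(1+\epsilon)(C_2+b_0^2/4)\}^{1/2}$. Under the second prior, $L(\widehat F)>(1+\epsilon)R_N(\eta,\eta)$ with probability tending to one, which proves the theorem. ∎
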